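# The Width of Benign Neural Networks: Tight Bounds for Arbitrary Weight Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to remove bad local optima from a neural network is to constrain its weights. Feizi, Javadi, Zhang and Tse proposed this for two-layer relu networks with Gaussian inputs and unit second-layer weights, using Porcupine Neural Networks (PNNs), whose weight vectors lie on fixed lines. We determine how much any closed constraint can improve on PNNs. Suppose that the constrained network must approximate every unconstrained one in dimension $d$ with normalized error $\epsilon$, and that for every target its local optima must be within $\eta\le\epsilon^2$ of the global optimum. We prove that the least possible number of neurons is $\binom{d+\ell}{d}^{\Theta(1)}$, where $\ell=\lceil\epsilon^{-2/3}\min\{d,\log(1/\eta)\}\rceil$. Thus a constant gap costs polynomial width, an inverse-polynomial gap costs $d^{\Theta(\log d)}$, and a zero gap costs exponential width. In the last case PNNs are optimal up to a factor of two. For stationary points, we obtain the same three regimes even when the targets are restricted to be close to networks.

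## 1 Introduction

Training a neural network is a non-convex problem. Bad local optima occur already for two-layer relu networks with Gaussian inputs and unit second-layer weights [2]. For this model, Feizi, Javadi, Zhang and Tse [1] asked whether the weights can be restricted so that the landscape becomes benign while little expressive power is lost. Their proposal was the *Porcupine Neural Network* (PNN), in which each weight vector is confined to a fixed line. Their experiments and their analysis of random targets suggest that polynomially many lines are enough, whereas their worst-case bound is exponential in the dimension.

Lines are only one possible constraint. One could use subspaces, shared weights, low-rank weight matrices, or a curved set designed for the purpose. In this paper, we study all of these at once. A constraint is an arbitrary closed set of weight matrices, with no assumption of smoothness or convexity.

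Let $K(d,\epsilon,\eta)$ be the least width of a constraint with two properties. It approximates every unconstrained network with normalized mean squared error $\epsilon$, and for every square-integrable target its local optima have normalized excess loss at most $\eta$. Our main result is that, for small $\epsilon$ and all $0\le\eta\le\epsilon^2$,

$$
\log K(d,\epsilon,\eta)\asymp\log\binom{d+\ell}{d},\qquad
\ell:=\left\lceil \epsilon^{-2/3}\min\{d,\log(1/\eta)\}\right\rceil, \tag{1.1}
$$

with absolute constants. For fixed $\epsilon$ and large $d$, this gives the following picture.

| Gap $\eta$ allowed at local optima | Least width |
|---|---|
| constant | $d^{\Theta(\epsilon^{-2/3}\log(1/\eta))}$ |
| $1/d$ | $d^{\Theta(\epsilon^{-2/3}\log d)}$ |
| at most $e^{-d}$, including $0$ | $(1/\epsilon)^{\Theta(d)}$ |

The lower bound shows that no constraint of polynomial width is both accurate and free of bad local optima. The upper bound comes from a new constraint that is much narrower than any accurate PNN, at the price of a small positive gap.

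In Section 4, we show that a constraint with no bad local optima must be contained in a PNN, and we find how many lines it needs. In Section 5, we establish (1.1). In Section 6, we show that the obstruction persists for stationary points when the targets are almost networks. Section 7 lists what remains open, and Section 8 contains the proofs.

### 1.1 Notation

Throughout, $d\ge2$ and $x\sim\mathcal N(0,I_d)$. We write $\mathcal H$ for the Hilbert space of square-integrable functions of $x$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal H$ for functions and to Euclidean space for vectors. The transpose of $w$ is $w^t$, the standard basis vectors are $e_i$, and $\Delta_N$ is the probability simplex in $\mathbb R^N$. We put $B(n):=\binom{d+n}{d}$. Logarithms are natural, and $\log(1/0)=\infty$.

The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. We always assume $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant.

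## 2 Constrained Neural Networks

We use the model of [1]. For $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$, let

$$
\phi_w(x):=\max(w^tx,0),\qquad h_W:=\sum_{i=1}^k\phi_{w_i}.
$$

Let $\mathcal F$ be the set of all such functions, over all finite widths. The *mass* of $f=h_W$ is $\mu(f):=\sum_i\|w_i\|=\sqrt{2\pi}\,\mathbb E f$. We have

$$
\mu(f)\le\sqrt{2\pi}\,\|f\|,\qquad \|\phi_w\|=\|w\|/\sqrt2,\qquad \|\phi_w-\phi_{w'}\|\le\|w-w'\|. \tag{2.1}
$$

A *constraint of width $k$* is a nonempty closed set $\mathcal W\subseteq\mathbb R^{d\times k}$. We write $\mathcal F_{\mathcal W}:=\{h_W:W\in\mathcal W\}$. For a target $y\in\mathcal H$, the population risk and its optimal value are

$$
L_y(W):=\|h_W-y\|^2,\qquad L_y^*:=\min_{W\in\mathcal W}L_y(W).
$$

The minimum is attained by (2.1). Local optimizers are taken relative to $\mathcal W$ and need not be strict. A point $W\in\mathcal W$ is *stationary* if $L_y(W')\ge L_y(W)-o(\|W'-W\|)$ as $W'\to W$ within $\mathcal W$. Every local optimizer is stationary. As in [1], we normalize losses by $L_y(0)=\|y\|^2$.

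**Definition 1.** A constraint is *$\epsilon$-accurate* if $L_y^*\le\epsilon\|y\|^2$ for every $y\in\mathcal F$. It is *$\eta$-benign* if, for every $y\in\mathcal H$, every local optimizer $W$ satisfies

$$
L_y(W)\le L_y^*+\eta\|y\|^2. \tag{2.2}
$$

We let $K(d,\epsilon,\eta)$ be the least width of a constraint with both properties.

**Example 1.** Given $r$ lines with unit vectors $u_1,\dots,u_r$, confine $w_{2i-1}$ to the ray $\mathbb R_+u_i$ and $w_{2i}$ to the ray $-\mathbb R_+u_i$. We call this constraint an *oriented PNN*. It is the closure of one of the good sign regions of [1], and it realizes every network whose weight vectors lie on the given lines. The loss is a convex function of the $2r$ lengths, so an oriented PNN is $0$-benign.

## 3 Related Work

Reference [2] exhibits bad local optima of the unconstrained problem, and [3] gives a three-neuron target for which they persist at every width of at least three. Reference [4] constructs spurious valleys for adversarial data distributions. These results concern particular architectures, so they do not rule out a better constraint.

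The closest general result that we know is due to Christof [5]. He proves that sufficiently expressive conic approximation schemes have unstable or non-benign finite-sample training problems. He also observes that a model which locally stays in a proper subspace has bad local optima for suitable labels. Our Lemma 2 is a population version of that observation. Reference [5] does not determine the width needed for a given accuracy and gap.

Lower bounds for fixed or random features appear in [6, 7, 8, 9, 10], and our Lemma 3 is the usual spectral argument from this literature. These works treat linear models with signed coefficients. For our targets and fixed $\epsilon$, a lower bound for such models can only be polynomial in $d$ (see Section 5.2). In particular, the exponential bound of [7] concerns biased neurons with polynomially large weights. Our superpolynomial bounds hold at constant relative accuracy and cover nonlinear models. They come from the positivity of the second layer.

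Positive relu networks are support functions of zonotopes. Approximation by zonotopes is studied in [11] with directions adapted to the target, and in [12] with prescribed directions. Landscapes play no role there.

Our construction builds on the stable approximation schemes of Cohen, DeVore, Petrova and Wojtaszczyk [13]. From them we take the combination of a Johnson–Lindenstrauss map with a Lipschitz extension, and the use of smoothing followed by interpolation on a Kuhn triangulation. We add a quantitative sparsity bound, a continuous assignment of neurons, and a correction step that makes the network nearly linear in its parameters.

## 4 Constraints Without Bad Local Optima

We begin with $\eta=0$. In this case, fixed lines are the only option.

**Theorem 1.** *If a constraint $\mathcal W$ of width $k$ is $0$-benign, then there are at most $k$ lines through the origin that contain every column of every $W\in\mathcal W$.*

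**Proof.** See Section 8.2. ∎

Let $r(d,\epsilon)$ be the least number of lines of an $\epsilon$-accurate oriented PNN.

**Theorem 2.** *We have*

$$
(c\,\epsilon^{-1/3})^{d-1}\le r(d,\epsilon)\le K(d,\epsilon,0)\le 2r(d,\epsilon)\le (C\epsilon^{-1/3})^{d-1}.
$$

**Proof.** See Section 8.3. ∎

Thus the exponential dependence on $d$ in a worst-case analysis of PNNs cannot be removed. The hard target is a single neuron. The dependence on $\epsilon$ can be improved: rounding each weight to the nearest line, as in the minimax analysis of [1], needs angular resolution $\epsilon^{1/2}$, while $\epsilon^{1/3}$ is necessary and sufficient.

## 5 Constraints With Nearly Global Local Optima

When $\eta>0$, the directions of the neurons may move, and the conclusion of Theorem 1 fails. In this section, we determine how much this freedom saves.

### 5.1 The Lower Bound

**Theorem 3.** *Let $0\le\eta\le\epsilon^2$, and let $\ell$ be as in (1.1). Every $\epsilon$-accurate, $\eta$-benign constraint has width at least $B(\ell)^c$.*

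**Proof.** See Section 8.4. ∎

The proof has two parts. First, the functions of norm at most one in an $\eta$-benign class lie within $O(\sqrt\eta)$ of a subspace of dimension $kd$. Second, a positive network that approximates a neuron must reproduce its Hermite coefficients, up to a constant factor, through degree $n_0\asymp\epsilon^{-2/3}$. After normalization, these coefficients are moments of a positive measure, so beyond that degree they decay at most geometrically. They remain above $\sqrt\eta$ up to degree about $n_0\log(1/\eta)$, and the subspace has to account for all of these degrees.

### 5.2 A Matching Construction

We start from a convex model with exponentially many smoothed neurons and compress it. Ordinary subsampling preserves function values but gives no control over local optima. We therefore need a compression that is Lipschitz with an absolute constant.

**Lemma 1.** *Let $N\ge2$ and $0<\delta<1$. Let $\xi_1,\dots,\xi_N$ lie in the unit ball of a Hilbert space, and write $\xi(q):=\sum_iq_i\xi_i$. There are an integer $J\le C\delta^{-12}\log^5N$ and Lipschitz maps $q\mapsto q^{(j)}$ from $\Delta_N$ to $\mathbb R_+^N$, for $1\le j\le J$, with the following properties. Each $q^{(j)}$ has at most one nonzero entry. The sum $\hat q:=\sum_jq^{(j)}$ lies in $\Delta_N$. For all $q,q'\in\Delta_N$,*

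$$
\|\xi(\hat q)-\xi(q)\|\le9\delta,\qquad \|\xi(\hat q)-\xi(\widehat{q'})\|\le8\|q-q'\|_1 .
$$

**Proof.** See Section 8.5. ∎

We then cancel most of the compression error using a fixed family of neurons with small positive weights. The resulting network differs from a linear function of $q$ by a map with Lipschitz constant $O(\eta)$.

**Theorem 4.** *Let $0\le\eta\le\epsilon^2$, and let $\ell$ be as in (1.1). There is an $\epsilon$-accurate constraint of width at most $B(\ell)^C$ for which (2.2) holds for every $y\in\mathcal H$ at every stationary point.*

**Proof.** See Section 8.6. ∎

Theorems 3 and 4 give (1.1).

**Corollary 1.** *For $0\le\eta\le\epsilon^2$, we have $B(\ell)^c\le K(d,\epsilon,\eta)\le B(\ell)^C$.*

For example, fix $\epsilon$ and $a>0$. For large $d$, every $\epsilon$-accurate constraint of width at most $d^a$ has, for some target, a local optimum whose normalized gap exceeds $\min\{\epsilon^2,\exp(-Ca\epsilon^{2/3})\}$. This gap does not vanish as $d$ grows.

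If second-layer weights $\pm1$ were allowed, four neurons per line would give a linear model with no bad local optima. Then $B(\lceil\epsilon^{-2/3}\rceil)^C$ lines would suffice, by Lemma 6 applied to a net of neurons (compare [8, 10]). The factor $\min\{d,\log(1/\eta)\}$ in $\ell$ is therefore the cost of a positive second layer.

## 6 Slightly Mismatched Targets

The bad targets in Theorem 3 may be far from every network. One could hope to do better by asking for a good landscape only when the target is about as close to $\mathcal F$ as the approximation error that we already accept. For stationary points, this does not help.

**Theorem 5.** *There is an absolute constant $A$ with the following property. Let $d\ge\epsilon^{-1/2}$, and let $\mathcal W$ be an $\epsilon$-accurate constraint of width $k$. Suppose that (2.2) holds at every stationary point whenever*

$$
\inf_{f\in\mathcal F}\|y-f\|^2\le A\epsilon\|y\|^2 .
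$$

*Then, for every integer $p$ with $1\le p\le d/144$ and $36^p\eta\le\epsilon$,*

$$
k\ge\frac cd\left(\frac d{72p}\right)^p .
$$

**Proof.** See Section 8.7. ∎

For fixed $\epsilon$ and large $d$, the bound is $d^{\Omega(\log(1/\eta))}$ for constant $\eta\le\epsilon^2$, it is $d^{\Omega(\log d)}$ for $\eta=1/d$, and it is $e^{\Omega(d)}$ for $\eta=0$. By Theorem 4, each exponent is optimal up to a factor depending on $\epsilon$.

The proof of Theorem 3 does not apply here, because small perturbations of the target do not confine the class to a thin neighborhood of a subspace. Instead, we start from a perturbation of high degree, to which a narrow class barely responds, and use positivity to lower its degree step by step.

## 7 Conclusion and Future Work

We determined, up to a constant power, the width at which a weight constraint can combine accuracy with a nearly benign landscape in the model of [1]. PNNs are essentially optimal if all local optima must be global. Polynomial width is achievable exactly when the gap stays bounded away from zero.

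Several questions remain. The bad targets in our landscape arguments need not belong to $\mathcal F$, and we do not know the least width if (2.2) is required only for $y\in\mathcal F$. We also do not know whether Theorem 5 holds with local optimizers in place of stationary points. Finally, Theorem 4 bounds the number of neurons but gives no efficient way to describe the constraint or project onto it.

## 8 Proofs

### 8.1 Preliminary Lemmas

We use three classical facts about Hilbert spaces.

- **Maurey's lemma** [16]. If $\|X\|\le R$ almost surely, some average of $n$ values of $X$ is within $R/\sqrt n$ of $\mathbb EX$.
- **The Johnson–Lindenstrauss lemma** [17]. For a finite set $S$ with $|S|\ge2$, there is a linear map $A$ into $\mathbb R^m$, with $m\le C\log|S|$, such that $\|a-a'\|\le\|A(a-a')\|\le2\|a-a'\|$ for all $a,a'\in S$.
- **Kirszbraun's theorem** [18]. A $1$-Lipschitz map from a subset of a Euclidean space to another Euclidean space has a $1$-Lipschitz extension to the whole space.

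Let $H_j$ be the orthonormal Hermite polynomials, and write $\max(t,0)=\sum_ja_jH_j(t)$. Then $a_0^2=1/(2\pi)$, $a_j=0$ for odd $j\ge3$, and

$$
a_j^2=\frac{((j-3)!!)^2}{2\pi\,j!}\asymp j^{-5/2}\quad\text{for even }j\ge2 .
$$

For unit vectors $u,w$, we have $\langle H_i(u^tx),H_j(w^tx)\rangle=\mathbf 1\{i=j\}(u^tw)^j$. Let $\Pi_n$ be the projection onto the orthogonal complement of the polynomials of degree less than $n$. For $n\ge2$, put $\sigma_n^2:=\sum_{j\ge n}a_j^2\asymp n^{-3/2}$. Then

$$
0\le\langle\Pi_n\phi_u,\Pi_n\phi_w\rangle=\sum_{j\ge n}a_j^2(u^tw)^j\le\sigma_n^2|u^tw|^n. \tag{8.1}
$$

The identities $B(n)=\prod_{i=1}^n(1+d/i)=\prod_{i=1}^d(1+n/i)$ give, for positive integers $j$ and $p\le d$,

$$
B(jn)\le B(n)^j,\qquad B(n)\ge(1+n/p)^p. \tag{8.2}
$$

For even $n$, a unit vector $u$, and $w$ uniform on the unit sphere,

$$
\beta_n:=\mathbb E_w(u^tw)^n=\prod_{i=0}^{n/2-1}\frac{2i+1}{d+2i}\le\min\left\{(n/d)^{n/2},\,B(n)^{-1/4}\right\}. \tag{8.3}
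$$

The second bound holds because $(1+\frac{d-1}{2i+1})^4\ge(1+\frac d{2i+1})^2\ge(1+\frac d{2i+1})(1+\frac d{2i+2})$.

Call $W_0\in\mathcal W$ *regular* if all nearby points of $\mathcal W$ have the same set of zero columns as $W_0$. Every nonempty relatively open subset of $\mathcal W$ contains a regular point: take a point of the subset with the most nonzero columns.

**Lemma 2.** *Let $W_0=(w_1,\dots,w_k)$ be regular, let $f=h_{W_0}$, and let*

$$
T:=\operatorname{span}\{\mathbf 1\{w_i^tx>0\}\,x_j:\ i\le k,\ j\le d\}.
$$

*For a dense set of $z\in T^\perp$, the point $W_0$ is a local optimizer of $L_{f+z}$. Consequently, if $\mathcal W$ is $\eta$-benign, then for all $g\in\mathcal F_{\mathcal W}$ and $R>0$,*

$$
2R\operatorname{dist}(g,T)\le\|g-f\|^2+\eta(\|f\|^2+R^2). \tag{8.4}
$$

**Proof.** Let $E_\rho$ be the set of $x$ with $|w_i^tx|>\rho\|x\|$ for every nonzero column $w_i$. If $w_i\neq0$ and $\|w-w_i\|\le\rho$, then $\phi_w=\mathbf 1\{w_i^tx>0\}\,w^tx$ on $E_\rho$. Suppose that $z\in T^\perp$ vanishes outside $E_\rho$. By regularity, $\langle z,h_W\rangle=0$ for all $W\in\mathcal W$ near $W_0$. For these $W$ we have $L_{f+z}(W)=\|h_W-f\|^2+\|z\|^2$, so $W_0$ is a local optimizer.

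The functions that vanish outside some $E_\rho$, $\rho>0$, form a dense linear subspace $V$ of $\mathcal H$. Let $P$ be the projection onto $T$. Since $T$ has finite dimension, $PV=T$, so there is a linear map $S:T\to V$ with $PS=I$. If $v_n\in V$ tends to $z\in T^\perp$, then $v_n-SPv_n\in V\cap T^\perp$ also tends to $z$. This proves density.

Since $f\in T$, inequality (2.2) gives $2\langle z,g\rangle-\|g-f\|^2\le\eta(\|f\|^2+\|z\|^2)$ on this dense set, and hence on all of $T^\perp$. Maximizing over $\|z\|=R$ gives (8.4). ∎

**Lemma 3.** *Let $n$ be even. Let $Z_w\in\mathcal H$ depend continuously on the unit vector $w$, with $0\le\langle Z_w,Z_{w'}\rangle\le(w^tw')^n$. If $P$ is an orthogonal projection of rank at most $D$, then $\mathbb E_w\|PZ_w\|^2\le D\beta_n$.*

**Proof.** For a square-integrable function $g$ on the sphere and independent uniform $w,w'$,

$$
\|\mathbb E_w\,g(w)Z_w\|^2\le\mathbb E\left[\frac{g(w)^2+g(w')^2}{2}(w^tw')^n\right]=\beta_n\mathbb E\,g(w)^2 .
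$$

Taking adjoints gives $\mathbb E_w\langle z,Z_w\rangle^2\le\beta_n$ for every unit $z\in\mathcal H$. Sum over an orthonormal basis of the range of $P$. ∎

From now on, $n_0$ is the largest even integer with $\sigma_{n_0}^2\ge4\epsilon$. Thus $n_0\asymp\epsilon^{-2/3}$.

**Lemma 4.** *Let $g=\sum_iq_i\phi_{u_i}$, with $q_i\ge0$ and $\|u_i\|=1$. Suppose that $\|g-\phi_w\|^2\le\epsilon$ for a unit vector $w$, and put $M_j:=\sum_iq_i(u_i^tw)^j$. Then $M_0\le2$, and $M_j\ge2\cdot4^{-j/n_0}$ for every even $j\ge n_0$.*

**Proof.** Bessel's inequality for the functions $H_j(w^tx)$ gives $\sum_ja_j^2(M_j-1)^2\le\epsilon$. The term $j=0$ gives $M_0\le2$. The even moments are non-increasing. If $M_{n_0}<1/2$, the sum would therefore exceed $\sigma_{n_0}^2/4\ge\epsilon$. Hence $M_{n_0}\ge1/2$. With $t=j/n_0\ge1$, Jensen's inequality gives $M_j\ge M_0^{1-t}M_{n_0}^t\ge2\cdot4^{-t}$. ∎

**Lemma 5.** *Let $w$ be a unit vector, and let $v$ be a random vector with $\mathbb Ev=w$ and $\|v-w\|\le\theta<1$. Then $\|\mathbb E_v\phi_v-\phi_w\|\le\theta^{3/2}$.*

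**Proof.** Fix $v$, and let $x'$ be the projection of $x$ onto a plane containing $v$ and $w$. The function $\phi_v-\mathbf 1\{w^tx>0\}v^tx$ vanishes unless $v^tx$ and $w^tx$ have different signs. In that case its absolute value is at most $|(v-w)^tx|\le\theta\|x'\|$. This event is independent of $\|x'\|$ and has probability at most $\arcsin(\theta)/\pi\le\theta/2$. Since $\mathbb E\|x'\|^2=2$, the function has squared norm at most $\theta^3$. Now average over $v$. ∎

The next lemma uses the determinant argument familiar from linear bandits [15].

**Lemma 6.** *Let $0<\tau<1$ and $M\ge1$. Suppose that $v_1,\dots,v_N\in\mathcal H$ have norm at most $2$ and lie within $\tau$ of an $M$-dimensional subspace $V$. Then there are $b_1,\dots,b_r\in\{v_1,\dots,v_N\}$, with $1\le r\le6M/\tau^2$, and vectors $\gamma_i\in\mathbb R^r$ such that*

$$
\|\gamma_i\|\le1,\qquad\Big\|v_i-\sum_j\gamma_{ij}b_j\Big\|\le2\tau .
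$$

**Proof.** Work in the finite-dimensional space spanned by $V$ and the $v_i$. Put $\alpha=2\tau$. Start with an empty list, and let $G=I+\alpha^{-2}\sum_jb_jb_j^t$ for the current list. While some $v_i$ satisfies $v_i^tG^{-1}v_i>\alpha^2$, append it. Each step at least doubles $\det G$.

The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. We apply this to $V\oplus V^\perp$ and bound each block through its trace. After $r$ steps, using $\log(1+t)\le\sqrt t$,

$$
2^r\le\left(1+\frac r{M\tau^2}\right)^Me^{r/4}\le\exp\left(\frac{\sqrt{rM}}\tau+\frac r4\right).
$$

Thus the process stops with $r\le6M/\tau^2$. At that point, for every $i$,

$$
\min_\gamma\Big\{\Big\|v_i-\sum_j\gamma_jb_j\Big\|^2+\alpha^2\|\gamma\|^2\Big\}=v_i^tG^{-1}v_i\le\alpha^2 .
$$

The minimizer is the required $\gamma_i$. If the list is empty, add $v_1$ to it with zero coefficients. ∎

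### 8.2 Proof of Theorem 1

Take a regular point $W_0$ and any $g=h_W\in\mathcal F_{\mathcal W}$. Letting $R\to\infty$ in (8.4) with $\eta=0$ shows that $g\in T$. Since $g$ is continuous, it is linear on each open cell cut out by the hyperplanes $w_i^\perp$, where $w_i$ ranges over the nonzero columns of $W_0$.

Suppose that $W$ has a nonzero column $v$ that is parallel to none of these $w_i$. The space $v^\perp$ is not a finite union of proper subspaces, so it contains a point of an open cell. At that point $\phi_v$ is not differentiable. Since $g-\phi_v$ is convex, $g$ is not differentiable there either. This is a contradiction, so the lines spanned by the nonzero columns of $W_0$ have the required property. ∎

### 8.3 Proof of Theorem 2

Theorem 1 and Example 1 give $r(d,\epsilon)\le K(d,\epsilon,0)\le2r(d,\epsilon)$.

For the lower bound, consider an $\epsilon$-accurate oriented PNN with unit vectors $u_1,\dots,u_r$. For every unit $w$, Lemma 4 gives $M_{n_0}/M_0\ge1/4$. Hence some $i$ satisfies $|u_i^tw|^{n_0}\ge1/4$, which implies $1-(u_i^tw)^2\le3/n_0$.

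For uniform $w$, the variable $1-(u_i^tw)^2$ has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the variable is at most $t$ with probability at most $t^{(d-1)/2}$. A union bound gives $r\ge(n_0/3)^{(d-1)/2}\ge(c\epsilon^{-1/3})^{d-1}$.

For the upper bound, put $\theta=\epsilon^{1/3}/16$, and let $\mathcal U$ be a maximal $\theta$-separated subset of the unit sphere. The balls of radius $\theta/2$ around its points have disjoint interiors and lie in a shell of thickness $\theta$. Comparing volumes gives

$$
|\mathcal U|\le2d(1+2/\theta)^{d-1}\le(12/\theta)^{d-1}. \tag{8.5}
$$

Fix a unit vector $w$. Let $S$ be the compact set of points within $4\theta$ of $w$ on the rays through $\mathcal U$. For every unit $e$, the point $w+2\theta e$ has norm at most $2$, so it is within $2\theta$ of a point $v$ on one of the rays. Then $v\in S$ and $(v-w)^te\ge0$. By the separation theorem, $w$ is a convex combination of points of $S$.

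By Lemma 5, the PNN on $\mathcal U$ approximates $\phi_w$ within $(4\theta)^{3/2}=\sqrt\epsilon/8$. Summing over the neurons of $y\in\mathcal F$ gives an error of at most $\mu(y)\sqrt\epsilon/8\le\sqrt\epsilon\|y\|$. ∎

### 8.4 Proof of Theorem 3

For each unit $w$, choose $g_w\in\mathcal F_{\mathcal W}$ with $\|g_w-\phi_w\|^2\le\epsilon$. Then $\|g_w\|<1$. In particular, there is a regular point $W_0$ with $\|h_{W_0}\|<1$. Let $T$ be its subspace from Lemma 2. Inequality (8.4) gives $2R\operatorname{dist}(g_w,T)\le5+\eta R^2$ for all $R>0$. Therefore

$$
\operatorname{dist}(g_w,T)\le3\sqrt\eta. \tag{8.6}
$$

Put

$$
p=\min\left\{d,\left\lfloor\tfrac1{20}\log(1/\eta)\right\rfloor\right\}\ge1,\qquad n=pn_0,\qquad Z_w=\Pi_n\phi_w/\sigma_n .
$$

Let $M_j$ be the moments of $g_w$ from Lemma 4. By (8.1) and that lemma,

$$
\langle g_w,Z_w\rangle=\frac1{\sigma_n}\sum_{j\ge n}a_j^2M_j\ge\frac{16^{-p}}{\sigma_n}\sum_{n\le j\le2n}a_j^2\ge c\,16^{-p}n^{-3/4}\ge c_1\sqrt\epsilon\,32^{-p}, \tag{8.7}
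$$

where $c_1$ is an absolute constant. We have $32^p\le\eta^{-1/5}$ and $\eta^{1/4}\le\sqrt\epsilon$, so $32^p\sqrt\eta\le\sqrt\epsilon\,\eta^{1/20}$. For small $\epsilon_0$, the error in (8.6) is thus at most half of the last expression in (8.7).

By (8.6), there is $t_w\in\Pi_nT$ with $\|t_w-\Pi_ng_w\|\le3\sqrt\eta$. It satisfies

$$
\langle t_w,Z_w\rangle\ge\tfrac12c_1\sqrt\epsilon\,32^{-p},\qquad\|t_w\|\le\sigma_n+\sqrt\epsilon+3\sqrt\eta\le C\sqrt\epsilon .
$$

Hence, for every $w$, the projection of $Z_w$ onto $\Pi_nT$ has norm at least $c\,32^{-p}$. This subspace has dimension at most $kd$. Lemma 3 and (8.3) give

$$
k\ge c_2\,d^{-1}2^{-10p}B(n)^{1/4}
$$

for an absolute constant $c_2$.

It remains to absorb the first three factors. We may assume that $n_0$ exceeds any fixed absolute constant. By (8.2), $B(n)\ge(1+n_0)^p\ge2^{160p}$. Also $B(n)\ge n_0$ and $B(n)\ge B(32)\ge(d/32)^{32}$, so

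$$
B(n)\ge\sqrt{n_0}\,(d/32)^{16}\ge(d/c_2)^{16}.
$$

It follows that $k\ge B(n)^{1/8}$. Finally, $\ell\le Cn$, so (8.2) gives $k\ge B(\ell)^c$. ∎

### 8.5 Proof of Lemma 1

Work in the span of the $\xi_i$, and let $Q$ be their convex hull.

First, we encode $Q$ in low dimension. Put $n=\lceil\delta^{-2}\rceil$, and let $S$ be the set of averages of $n$ of the $\xi_i$, with repetitions allowed. It contains each $\xi_i$ and has at most $N^n$ elements. Let $A$ be a Johnson–Lindenstrauss map for $S\cup\{0\}$, with values in $\mathbb R^m$ and $1\le m\le Cn\log N$. In particular, $\|A\xi_i\|\le2$.

The map $Aa\mapsto a$ is $1$-Lipschitz on $AS$. Extend it by Kirszbraun's theorem and compose with the nearest-point projection onto $Q$. This gives a $1$-Lipschitz map $D_0:\mathbb R^m\to Q$ with $D_0(Aa)=a$ for $a\in S$. For each $q\in\Delta_N$, Maurey's lemma applied to the pairs $(\xi_i,A\xi_i)$ gives $a\in S$ with $\|a-\xi(q)\|\le3\delta$ and $\|Aa-A\xi(q)\|\le3\delta$. Hence

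$$
\|D_0(A\xi(q))-\xi(q)\|\le6\delta. \tag{8.8}
$$

Next, we smooth this map. Let $G\sim\mathcal N(0,I_m)$ and $\rho=\delta/\sqrt m$, and put $D_1(z)=\mathbb E\,D_0(z+\rho G)$. The map $D_1$ takes values in $Q$, is $1$-Lipschitz, and is uniformly within $\delta$ of $D_0$. Its partial derivatives

$$
\partial_jD_1(z)=\rho^{-1}\mathbb E[G_jD_0(z+\rho G)]
$$

are $\rho^{-1}$-Lipschitz.

We now make the values sparse. Put $s=\rho/m$ and $n'=\lceil m/s^2\rceil=\lceil m^4/\delta^2\rceil$. For each $z\in s\mathbb Z^m$, use Maurey's lemma to choose indices $i(z,1),\dots,i(z,n')$ such that

$$
D_2(z):=\frac1{n'}\sum_{t=1}^{n'}\xi_{i(z,t)}
$$

is within $s/\sqrt m$ of $D_1(z)$. Extend $D_2$ affinely over each simplex of the Kuhn triangulation. Such a simplex has vertices $z_0,\dots,z_m\in s\mathbb Z^m$, where the steps $z_j-z_{j-1}$ are the vectors $se_1,\dots,se_m$ in some order. Its diameter is $s\sqrt m$.

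On this simplex, $\partial_jD_2$ is a difference quotient along an edge parallel to $e_j$. Therefore

$$
\|\partial_jD_2-\partial_jD_1(z_0)\|\le\frac{s\sqrt m}\rho+\frac2{\sqrt m}=\frac3{\sqrt m}.
$$

The two Jacobians differ by at most $3$ in Frobenius norm, so $D_2$ is $4$-Lipschitz. Moreover, $\|D_2-D_1\|\le s\sqrt m+s/\sqrt m\le2\delta$ everywhere.

Finally, give each vertex $z$ the color $(\text{sum of its coordinates})/s$ modulo $m+1$. Every simplex has exactly one vertex of each color. Let $\lambda_z$ be the piecewise affine hat function of $z$. For each color $a$ and each $t\le n'$, define

$$
q^{(a,t)}:=\frac1{n'}\sum_{z\text{ of color }a}\lambda_z(A\xi(q))\,e_{i(z,t)} .
$$

This map is Lipschitz on $\Delta_N$, and at most one term of the sum is nonzero. There are $J=(m+1)n'\le C\delta^{-12}\log^5N$ such maps. Their sum $\hat q$ lies in $\Delta_N$ and satisfies $\xi(\hat q)=D_2(A\xi(q))$.

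The error bound $9\delta$ follows from (8.8) and $\|D_2-D_0\|\le3\delta$. The Lipschitz bound follows from $\|A\xi(q)-A\xi(q')\|\le2\|q-q'\|_1$. ∎

### 8.6 Proof of Theorem 4

Put $\lambda=\log(1/\eta)\ge1$. If $\lambda\ge d$, then $B(\ell)\ge\epsilon^{-2d/3}$ by (8.2), and the oriented PNN of Theorem 2 suffices. Its stationary points are global by convexity. Assume now that $\lambda<d$, and put

$$
\theta=\epsilon^{1/3}/8,\qquad\tau=\eta/2000 .
$$

**Step 1: smoothed neurons.** Let $u_1,\dots,u_N$ be a $\tau$-net of the unit sphere. By (8.5), we may take $\log N\le Cd\log(1/\tau)$. Let $\zeta\sim\mathcal N(0,I_d/d)$ be conditioned on $\|\zeta\|\le2$, an event of probability at least $3/4$. Put $\bar v_i=\mathbb E_\zeta\phi_{u_i+\theta\zeta}$. By Lemma 5, $\|\bar v_i-\phi_{u_i}\|\le\sqrt\epsilon/8$.

Let $a,a'$ be independent copies of $u_i+\theta\zeta$. Their norms lie in $[1/2,2]$. Let $\alpha$ be the angle between them, and let $P'$ be the projection onto $(a')^\perp$. Then $|\cos\alpha|^n\le\exp(-n\|P'a\|^2/8)$. We fix $a'$, remove the conditioning on $a$ at the cost of a factor $4/3$, and evaluate the Gaussian integral. With (8.1), this gives

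$$
\|\Pi_n\bar v_i\|^2\le2\,\mathbb E|\cos\alpha|^n\le3\left(1+\frac{n\theta^2}{4d}\right)^{-(d-1)/2}.
$$

Take $n=\lceil4C_1\lambda/\theta^2\rceil$. Since $\lambda<d$, we have $1+C_1\lambda/d\ge(1+C_1)^{\lambda/d}$. The right side is therefore at most $3(1+C_1)^{-\lambda/4}$, which is at most $\tau^2$ for a large absolute constant $C_1$. Since $n\le C\ell$, the space $V$ of polynomials of degree less than $n$ has dimension $M\le B(\ell)^C$.

By Maurey's lemma, each $\bar v_i$ is within $\tau$ of an average $v_i$ of $n_1=\lceil2/\tau^2\rceil$ neurons of the form $\phi_{u_i+\theta\zeta}$. Write $v_i=h_{V_i}$ with $V_i\in\mathbb R^{d\times n_1}$. Then

$$
\mu(v_i)\ge\tfrac12,\qquad\|v_i\|\le2,\qquad\|v_i-\phi_{u_i}\|\le\sqrt\epsilon/8+\tau,\qquad\operatorname{dist}(v_i,V)\le2\tau. \tag{8.9}
$$

**Step 2: the constraint.** Lemma 6, applied with $2\tau$, gives networks $b_1,\dots,b_r$ among the $v_i$, with $r\le2M/\tau^2$, and decompositions

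$$
v_i=\sum_j\gamma_{ij}b_j+\rho_i,\qquad\|\gamma_i\|\le1,\qquad\|\rho_i\|\le4\tau .
$$

Write $v(q)=\sum_iq_iv_i$, and define $\gamma(q)$ and $\rho(q)$ in the same way. Apply Lemma 1 to the vectors $\xi_i=(\gamma_i/2,\ \rho_i/(8\tau))\in\mathbb R^r\oplus\mathcal H$, with $\delta=\tau/(18r)$. For $q,q'\in\Delta_N$, we obtain

$$
\|\gamma(\hat q)-\gamma(q)\|\le\tau/r,\qquad\|\rho(\hat q)-\rho(\widehat{q'})\|\le64\tau\|q-q'\|_1. \tag{8.10}
$$

Define

$$
F(q):=v(\hat q)+\sum_{j=1}^r\left(\frac\tau r+\gamma(q)_j-\gamma(\hat q)_j\right)b_j. \tag{8.11}
$$

All coefficients are non-negative by (8.10). Thus $F(q)=h_{W(q)}$ for a matrix $W(q)$ with $J+r$ blocks of $n_1$ columns. The first $J$ blocks are the sums $\sum_iq_i^{(j)}V_i$, each of which has at most one nonzero term. The other blocks are the weight matrices of the $b_j$, multiplied by their coefficients in (8.11). The map $q\mapsto W(q)$ is Lipschitz.

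Let $\bar b=r^{-1}\sum_jb_j$. Substituting the decompositions of the $v_i$ into (8.11) gives

$$
F(q)=\Lambda q+E(q),\qquad\Lambda q:=\sum_iq_i(v_i-\rho_i+\tau\bar b),\qquad E(q):=\rho(\hat q). \tag{8.12}
$$

Extend $W$, $F$ and $E$ to $\mathbb R_+^N$ by positive homogeneity. The identities $F=h_W$ and $F=\Lambda+E$ are preserved. If a map on $\Delta_N$ is bounded by $a$ and is $b$-Lipschitz in $\ell_1$, its homogeneous extension is $(a+2b)$-Lipschitz. Hence $W$ is Lipschitz on $\mathbb R_+^N$, and

$$
\|E(q)\|\le4\tau\|q\|_1,\qquad\|E(q)-E(q')\|\le132\tau\|q-q'\|_1. \tag{8.13}
$$

By (8.9) and (8.11), $\mu(F(q))\ge\|q\|_1/2$. Then (2.1) gives

$$
\|q\|_1\le6\|F(q)\|. \tag{8.14}
$$

Let $\mathcal W:=\{W(q):q\in\mathbb R_+^N\}$. This set is closed, by continuity and (8.14).

Its width $(J+r)n_1$ is bounded by a fixed polynomial in $M$, $d$ and $1/\eta$. We have $M\le B(\ell)^C$ and $d\le B(\ell)$. Also, (8.2) with $p=\lceil\lambda\rceil$ gives $1/\eta\le B(\ell)$. The width is therefore at most $B(\ell)^C$.

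**Step 3: accuracy.** Given $y\in\mathcal F$, move the direction of each neuron to a nearest net point. This gives $q\in\mathbb R_+^N$ with $\|q\|_1=\mu(y)$ and $\|y-\sum_iq_i\phi_{u_i}\|\le\tau\mu(y)$. By (8.12), $\|F(q)-v(q)\|\le10\tau\mu(y)$. With (8.9) and (2.1),

$$
\|F(q)-y\|\le(\sqrt\epsilon/8+12\tau)\,\mu(y)\le\sqrt\epsilon\,\|y\| .
$$

**Step 4: stationary points.** Let $y\in\mathcal H$, let $W(q)$ be stationary, and put $R=y-F(q)$. Since $\mathcal W$ is a cone, varying the scale gives $\langle R,F(q)\rangle=0$. Hence $\|R\|\le\|y\|$ and $\|F(q)\|\le\|y\|$. The same argument applies to a global optimizer $W(q^*)$, so $\|q^*\|_1\le6\|y\|$ by (8.14).

For $t>0$, equations (8.12) and (8.13) give

$$
\|F(q+tq^*)-F(q)-tF(q^*)\|\le136\,\tau t\|q^*\|_1\le816\,\tau t\|y\| .
$$

Therefore

$$
L_y(W(q+tq^*))-L_y(W(q))\le-2t\langle R,F(q^*)\rangle+1632\,\tau t\|y\|^2+O(t^2).
$$

The left side is at least $-o(t)$, because $W(\cdot)$ is Lipschitz and $W(q)$ is stationary. Thus $2\langle R,F(q^*)\rangle\le\eta\|y\|^2$. We conclude that

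$$
L_y(W(q))-L_y^*=2\langle R,F(q^*)-F(q)\rangle-\|F(q^*)-F(q)\|^2\le\eta\|y\|^2 .
$$

∎

### 8.7 Proof of Theorem 5

Put $s=A_0\sqrt\epsilon$, where $A_0$ is a large absolute constant chosen at the end, and let $A=256A_0^2$. We take $\epsilon_0$ small enough that $s\le1/16$.

Accuracy for a unit neuron shows that there is a regular point $W_0$ for which $f=h_{W_0}$ satisfies $1/2<\|f\|<1$. Let $P$ be the projection onto its subspace $T$ from Lemma 2. If $\|y-f\|\le4s$, then $1/4\le\|y\|\le2$ and $\|y-f\|^2\le A\epsilon\|y\|^2$. For such targets, every stationary point has excess loss at most $\eta':=4\eta$.

We measure the response of the class to a perturbation $z$ of the target by

$$
\Gamma(z):=L_{f+z}(W_0)-L_{f+z}^*=\max_{g\in\mathcal F_{\mathcal W}}\left\{2\langle z,g-f\rangle-\|g-f\|^2\right\}.
$$

This function is convex and continuous, and $0\le\Gamma(z)\le\|z\|^2$.

**Step 1: three properties of $\Gamma$.** First,

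$$
\Gamma(z)\le2\|Pz\|^2+\eta'\quad\text{if }\|z\|\le s. \tag{8.15}
$$

Indeed, Lemma 2 and continuity give $\Gamma(2(z-Pz))\le\eta'$. Also $\Gamma(2Pz)\le4\|Pz\|^2$. Now use convexity.

Second, every $g\in\mathcal F_{\mathcal W}$ is a sum of neurons. Hence

$$
\Gamma(z)\le\Gamma(z')+2\langle z'-z,f\rangle\quad\text{if }\langle z'-z,\phi_u\rangle\ge0\text{ for all }u. \tag{8.16}
$$

Third,

$$
\Gamma(2z)\le6\Gamma(z)+2\eta'\quad\text{if }\|z\|\le s. \tag{8.17}
$$

To prove this, we extend a normal segment, as in the theory of sets of positive reach [14]. Let $W$ be a global optimizer for the target $f+z$, and write $h_W=f+a$. Then $\|z-a\|\le\|z\|$ and $2\langle z,a\rangle=\Gamma(z)+\|a\|^2$. The target

$$
y':=h_W+4(z-a)=f+z+3(z-a)
$$

is within $4s$ of $f$. For $W'\in\mathcal W$, put $D=h_{W'}-h_W$. Optimality of $W$ gives $2\langle z-a,D\rangle\le\|D\|^2$, so

$$
L_{y'}(W')-L_{y'}(W)=\|D\|^2-8\langle z-a,D\rangle\ge-3\|D\|^2 .
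$$

Since $\|D\|=O(\|W'-W\|)$, the point $W$ is stationary for $y'$. The hypothesis now gives

$$
8\langle z-a,b-a\rangle\le\|b-a\|^2+\eta'\quad\text{whenever }f+b\in\mathcal F_{\mathcal W}.
$$

Taking $b=0$ yields $3\|a\|^2\le4\Gamma(z)+\eta'$. For general $b$,

$$
\begin{aligned}
4\langle z,b\rangle-\|b\|^2
&=4\langle z-a,b-a\rangle+4\langle a,b\rangle-2\|a\|^2+2\Gamma(z)-\|b\|^2\\
&\le-\tfrac12\|b\|^2+3\langle a,b\rangle-\tfrac32\|a\|^2+2\Gamma(z)+\tfrac12\eta'\\
&\le3\|a\|^2+2\Gamma(z)+\tfrac12\eta'\\
&\le6\Gamma(z)+2\eta'.
\end{aligned}
$$

Maximizing over $b$ proves (8.17).

**Step 2: lowering the degree.** For a unit vector $w$ and $j\ge1$, let $\psi_j=H_{2j}(w^tx)/a_{2j}$. Then $\langle\psi_j,\phi_u\rangle=(u^tw)^{2j}$ for unit $u$, and $\|\psi_j\|\le Cj^{5/4}$. Define

$$
z_j:=\kappa s\,2^{-j}\left(\psi_{j+1}-\tfrac12\psi_j\right),
$$

where the absolute constant $\kappa\in(0,1)$ is small enough that $\|z_j\|\le s$ for all $j$. It does not depend on $A_0$. With $t=u^tw$, we have

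$$
\left\langle z_{j+1}-\tfrac14z_j,\ \phi_u\right\rangle=\kappa s\,2^{-j-1}\,t^{2j}\left(t^2-\tfrac12\right)^2\in\left[0,\ \tfrac s{16}t^{2j}\right]. \tag{8.18}
$$

Let $G_j:=\mathbb E_w\Gamma(z_j)$, with $w$ uniform on the sphere. Two applications of (8.17) give $\Gamma(z_j)\le36\Gamma(z_j/4)+14\eta'$. By (8.18), we may apply (8.16) to $z_j/4$ and $z_{j+1}$. Since $\mu(f)<3$, averaging over $w$ gives

$$
G_j\le36\left(G_{j+1}+s\beta_{2j}+\eta'\right). \tag{8.19}
$$

The family $z_p/s$, indexed by $w$, satisfies the assumption of Lemma 3 with $n=2p$. By (8.15),

$$
G_p\le2s^2kd\,\beta_{2p}+\eta' .
$$

We have $\beta_2=1/d$, and $36\beta_{2j+2}/\beta_{2j}\le72p/d\le1/2$ for $j<p$. Thus $\sum_{1\le j<p}36^j\beta_{2j}\le72/d\le72\sqrt\epsilon$. Iterating (8.19), and using (8.3) and $36^p\eta'\le4\epsilon$, we obtain

$$
G_1\le s^2kd\left(\frac{72p}d\right)^p+72s\sqrt\epsilon+4\epsilon. \tag{8.20}
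$$

**Step 3: an accurate class responds at low degree.** Put $t_0:=\langle z_1,\phi_w\rangle=\kappa s/4$. The function $f+t_0\phi_w$ belongs to $\mathcal F$ and has norm at most $2$. By accuracy, some $g\in\mathcal F_{\mathcal W}$ satisfies $g-f=t_0\phi_w+e$ with $\|e\|\le2\sqrt\epsilon$. Therefore, for every $w$,

$$
\Gamma(z_1)\ge2t_0^2-4s\sqrt\epsilon-(t_0^2+8\epsilon)=\frac{\kappa^2s^2}{16}-4s\sqrt\epsilon-8\epsilon .
$$

Combining this with (8.20) and dividing by $s^2$ gives

$$
kd\left(\frac{72p}d\right)^p\ge\frac{\kappa^2}{16}-\frac{76}{A_0}-\frac{12}{A_0^2}.
$$

For large $A_0$, the right side is at least $\kappa^2/32$. ∎
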